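# Coordinatewise Gaussianization Minimizes the Multiplicity Correction, up to an Absolute Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Du, He and Yao (2025) test independence and conditional independence of two high-dimensional vectors by Gaussianizing each coordinate and taking the largest pairwise covariance. Dependence inside each vector lowers the critical value of their test. We ask whether another pairwise test could profit more from that dependence. Under a Gaussian copula with arbitrary correlations, no regular pairwise test gains more than an absolute constant on the normal quantile scale. A constant gain is possible, whereas Spearman's and Kendall's statistics can lose an amount proportional to the critical value. We also give a finite-sample bound for all rank tests. The results rest on a new Gaussian inequality. The extension of Borell's noise stability theorem to many sets, due to Isaksson, Mossel and Neeman, requires nonnegative correlations and is false without them. We prove that, for probabilities above $1/4$, it holds for every correlation matrix once the half-spaces are moved by an absolute constant.

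## 1. Introduction

Consider $n$ independent copies of $(X,Y,Z)\in\mathbb R^p\times\mathbb R^q\times\mathbb R^m$, and one of two null hypotheses:

- (Independence) $\mathbb H_0: X\perp Y$, which we treat as the case $m=0$.
- (Conditional independence) $\mathbb H_0: X\perp Y\mid Z$.

A max-type procedure tests each of the $d=pq$ pairs $(X_j,Y_k)$ and rejects $\mathbb H_0$ when one of these tests does. Its power depends on the efficiency of the pairwise test and on the level at which that test can be run. The second factor is the multiplicity correction.

Chang, Du, He and Yao (2025) use normal-score covariances and adapt the correction, by a multiplier bootstrap, to arbitrary dependence among the components. Their Remark 2 raises the option of using other dependence measures. Changing the measure also changes the dependence among the $d$ tests, and hence the correction. This suggests a question.

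> Is there a pairwise test whose false rejections cluster more than those of the Gaussianized test, so that it needs a substantially smaller multiplicity correction?

Write the level of a pairwise test as $1-\Phi(s)$, and let $\mathrm{cv}_\alpha$ be the critical value of the Gaussianized test. Under a Gaussian copula, control of the overall size at $\alpha\le1/2$ has the following consequences.

(a) For regular tests, $s\ge \mathrm{cv}_\alpha-12$, whatever $p,q,m$, $\alpha$ and the correlations are. The acceptance regions need not be convex or symmetric.

(b) A version of this bound holds for smooth statistics when $\log d\ll n^{1/7}$.

(c) For arbitrary rank tests of independence and every $n$, $s\ge \mathrm{cv}_\alpha-12-\{2\log(p\wedge q)\}^{1/2}$.

Since $\mathrm{cv}_\alpha$ can be of order $(\log d)^{1/2}$, the bound in (a) identifies the smallest possible correction, including its leading constant.

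The optimality of normal scores for a single comparison is classical; see Chernoff and Savage (1958) and Klaassen and Wellner (1997). Lancaster (1957) shows that transforming a Gaussian pair cannot increase its absolute correlation. Han, Chen and Liu (2017), Drton, Han and Shi (2020) and Wang, Liu and Feng (2024) study maxima of rank correlations under independent or weakly dependent components, where the correction is essentially Bonferroni's.

The closest earlier result is by Neeman (2014), who extends Borell (1985) and Isaksson and Mossel (2012). He shows that correlated Gaussian vectors are most likely to lie simultaneously in sets of given measures when the sets are parallel half-spaces, provided all correlations are nonnegative. For general signs, Chen, Dafnis and Paouris (2015) give Hölder-type bounds. Neither result yields (a); see Example 4. The comparisons of Royen (2014, 2015) and Mulgund (2026) concern rectangles and orthants, not arbitrary sets.

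Our proof follows the semigroup and martingale approach of Mossel and Neeman (2015), Neeman (2014) and Eldan (2015). It also uses a doubling argument from Lieb (1990), in the log-concave setting of Nakamura and Tsuji (2024) and Milman (2025). The idea that negative correlations should be negligible is suggested by the positivity principle for spin glasses (Talagrand, 2003). The new steps are a trace inequality for Gaussian distribution functions (Lemma 1) and a potential function built on it (Proposition 1).

Section 2 sets up the problem and Section 3 states the Gaussian inequality. Section 4 gives the statistical results and Section 5 gives examples. The proofs are in the appendices.

*Notation.* Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Write $[d]=\{1,\dots,d\}$ and $\mathbf 1=(1,\dots,1)^\top$. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$. Inequalities between vectors are coordinatewise.

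## 2. Coordinatewise Gaussianization and Pairwise Procedures

All marginal distributions are assumed continuous. Put $U_j=\Phi^{-1}\{F_{X,j}(X_j)\}$, and define $V_k$ from $Y_k$ and $W_l$ from $Z_l$ in the same way.

**Condition 1.** $(U,V,W)$ is jointly normal, and no $U_j$ or $V_k$ is a linear function of $W$.

Let $\varepsilon_j$ and $\delta_k$ be the residuals of $U_j$ and $V_k$ on $W$, scaled to unit variance. When $m=0$ they equal $U_j$ and $V_k$. Their correlation matrices $R_\varepsilon$ and $R_\delta$ are unrestricted. Under $\mathbb H_0$, the vectors $\varepsilon$, $\delta$ and $W$ are independent.

Index the pairs by $a=(j,k)\in[d]$. Chang et al. (2025, proofs of Propositions 1 and 3) show that under $\mathbb H_0$ their pairwise statistics are asymptotically equivalent to $n^{-1/2}\sum_i\varepsilon_{i,j}\delta_{i,k}$. For $m>0$ we mean their linear-regression statistic, divided by the residual standard deviations. The Gaussian counterpart of these statistics is
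$$\xi\sim\mathcal N(0,\Sigma),\qquad \Sigma=R_\varepsilon\otimes R_\delta .$$
Let $\mathrm{cv}_\alpha=\mathrm{cv}_\alpha(\Sigma)$ be the $(1-\alpha)$-quantile of $|\xi|_\infty$.

A *pairwise procedure* is a family of rejection indicators $\Delta_a\in\{0,1\}$, where $\Delta_{(j,k)}$ depends only on $\{(X_{i,j},Y_{i,k},Z_i)\}_{i=1}^n$. Its *size* is $\mathbb P(\max_a\Delta_a=1)$ under $\mathbb H_0$. The *threshold* of the $a$-th test is
$$s_a=\Phi^{-1}\{\mathbb P(\Delta_a=0)\},$$
also computed under $\mathbb H_0$. The tests may differ between pairs and may be designed with knowledge of $R_\varepsilon$ and $R_\delta$. The Gaussianized procedure has limiting pairwise level $2\{1-\Phi(\mathrm{cv}_\alpha)\}$, so its limiting threshold is at most $\mathrm{cv}_\alpha$.

## 3. Borell's Inequality for Correlations of Either Sign

In this section $\Sigma$ is any $d\times d$ correlation matrix and $n$ is any positive integer. Let $\xi,\xi^{(1)},\dots,\xi^{(n)}$ be independent $\mathcal N(0,\Sigma)$ vectors, and put $\Xi_a=(\xi^{(1)}_a,\dots,\xi^{(n)}_a)^\top$.

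**Theorem 1.** *Let $y\in\mathbb R^d$, and let $f_a:\mathbb R^n\to[0,1]$ be Borel functions with $\mathbb Ef_a(\Xi_a)\le\Phi(y_a)$. Then*
$$\mathbb E\prod_{a=1}^d f_a(\Xi_a)\le\max\Big\{\mathbb P\big(|\xi_a|\le y_a+12\text{ for all }a\big),\ \frac14\Big\}.\tag{1}$$
*Moreover, if $\mu$ is the median of $\max_a(|\xi_a|-y_a)$, then*
$$\mathbb E\prod_{a=1}^d f_a(\Xi_a)\le 2\Phi(10.8-\mu).\tag{2}$$

**Remark 1.** When all entries of $\Sigma$ are nonnegative, Neeman (2014) bounds the left-hand side by $\mathbb P(\xi\le y)$. This fails in general. If $\xi_2=-\xi_1$ and $f_1=f_2$ is the indicator of a symmetric set of measure $1/2$, the two sides are $1/2$ and $0$. Theorem 1 shows that the loss caused by negative correlations does not grow with $d$ or $n$. Some floor in (1) is needed, as $d=1$ and $y_1<-12$ show.

## 4. Theoretical Analysis

Throughout this section Condition 1 and $\mathbb H_0$ hold, $\Sigma=R_\varepsilon\otimes R_\delta$, and $0<\alpha\le1/2$.

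### 4.1 Rank Tests of Independence

Call $\Delta_{(j,k)}$ a rank test if it depends only on the set of the $n$ rank pairs of $(X_{i,j},Y_{i,k})$.

**Theorem 2.** *Let $m=0$. For all $n,p,q$, every pairwise procedure of size at most $\alpha$ that consists of rank tests satisfies*
$$\max_a s_a\ \ge\ \mathrm{cv}_\alpha(R_\varepsilon)\vee \mathrm{cv}_\alpha(R_\delta)-12\ \ge\ \mathrm{cv}_\alpha(\Sigma)-12-\sqrt{2\log(p\wedge q)} .$$

Theorem 2 needs no regularity, so it covers, for instance, the coefficient of Chatterjee (2021). It answers the question in finite samples, up to a constant, when $p\wedge q$ is bounded. The next two theorems remove the last term for regular tests.

### 4.2 Regular Tests of Independence and Conditional Independence

For $a=(j,k)$, let $\mathcal H_a$ be the space of square-integrable functions of $(X_j,Y_k,Z)$ that have conditional mean zero given $(X_j,Z)$ and given $(Y_k,Z)$. For $\psi\in\mathcal H_a^K$, write $\mathbb G_n\psi=n^{-1/2}\sum_i\psi(X_{i,j},Y_{i,k},Z_i)$.

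**Condition 2.** The law of $(X,Y,Z)$ does not depend on $n$, and each threshold converges to a finite limit, again denoted by $s_a$. For every $\eta>0$ and $a\in[d]$, there are $K\ge1$, $\psi_a\in\mathcal H_a^K$ and a continuous $\chi_a:\mathbb R^K\to[0,1]$ such that
$$\limsup_{n\to\infty}\mathbb E|\Delta_a-\chi_a(\mathbb G_n\psi_a)|\le\eta .$$

Condition 2 holds for asymptotically linear statistics with a nonzero influence function in $\mathcal H_a$. Examples are Spearman's rho, Kendall's tau and, under its usual assumptions, the generalized covariance measure of Shah and Peters (2020). By truncation of the spectral expansion, it also holds for degenerate U-statistics with eigenfunctions in $\mathcal H_a$, such as Hoeffding's $D$ and HSIC with fixed bounded kernels.

**Theorem 3.** *Suppose a pairwise procedure satisfies Condition 2 and has size at most $\alpha+o(1)$. Then*
$$\mathbb P\big(|\xi_a|\le s_a+12\text{ for all }a\big)\ge1-\alpha .$$
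*In particular, $\max_as_a\ge\mathrm{cv}_\alpha-12$.*

Thus any regular procedure can be replaced by the Gaussianized procedure with critical values $s_a+12$, and the limiting size remains at most $\alpha$.

This also compares power. Let $\mathrm{Corr}(\varepsilon_j,\delta_k)=\vartheta/\sqrt n$, with the laws of $(X_j,Z)$ and $(Y_k,Z)$ unchanged. This experiment is locally asymptotically normal with score $\varepsilon_j\delta_k$ and unit information. By the Neyman–Pearson lemma, the limiting power of $\Delta_a$ is at most $\Phi(|\vartheta|-s_a)$. By Le Cam's third lemma, that of its replacement is at least $\Phi(|\vartheta|-s_a-12)$. Hence the smallest signal at which a regular pairwise procedure detects each given pair with probability $1/2$ is $\{\mathrm{cv}_\alpha+O(1)\}/\sqrt n$, and Gaussianization attains it.

### 4.3 Diverging Dimensions

Now let the dimensions depend on $n$, and let $T_a$ be pairwise statistics on the normal quantile scale.

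**Condition 3.** There are constants $K$ and $B$, functions $\psi_a\in\mathcal H_a^K$ with $|\psi_a|\le B$, and $B$-Lipschitz functions $\chi_a:\mathbb R^K\to\mathbb R$ such that

(i) $\max_a|T_a-\chi_a(\mathbb G_n\psi_a)|=o_{\rm p}(1)$;

(ii) $\mathbb P\{\chi_a(G_a)\le t\}\le\Phi(t)$ for all $t$, where $G_a\sim\mathcal N\{0,\mathrm{Cov}(\psi_a)\}$.

Part (ii) only fixes the scale. It holds when $\chi_a$ is the positive part of the normal quantile of one minus the asymptotic p-value.

**Theorem 4.** *Let Condition 3 hold and $\log d\ll n^{1/7}$. Then, uniformly in $t$,*
$$\mathbb P\Big(\max_aT_a\le t\Big)\le\max\Big\{\mathbb P(|\xi|_\infty\le t+13),\ \frac14\Big\}+o(1).$$

A critical value $t$ that gives size at most $\alpha$ therefore satisfies $t\ge\mathrm{cv}_{\alpha+o(1)}-13$. The range of $d$ contains the one in Proposition 1 of Chang et al. (2025).

**Remark 2.** Two points are not settled here. First, we do not know whether the term $\{2\log(p\wedge q)\}^{1/2}$ in Theorem 2 can be removed for all rank tests. Second, the constants are not optimized. The number $12$ exceeds the critical values met in practice, so the results describe how the correction grows and are not numerical recommendations.

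## 5. Examples

In all examples $m=0$ and $q=1$.

**Example 1 (a constant is necessary).** Let all off-diagonal entries of $R_\varepsilon$ equal $\rho\in(0,1)$. Write $\xi_j=\sqrt\rho\,g_0+\sqrt{1-\rho}\,g_j$ with independent standard normal $g_j$. As $p\to\infty$,
$$\mathrm{cv}_\alpha=\sqrt{2(1-\rho)\log p}+\sqrt\rho\,z_{\alpha/2}+o(1).$$
One-sided normal-scores tests have limiting size $\alpha$ at the threshold given by the same formula with $z_\alpha$ in place of $z_{\alpha/2}$. The gap does not vanish as $p\to\infty$. Taking $\alpha=1/2$ and $\rho\to1$ shows that the best constant in Theorem 3 lies in $[0.67,12]$.

**Example 2 (other scores lose a factor).** In the same model, replace normal scores by $h(U_j)$ for a nonlinear square-integrable $h$. The Hermite expansion gives $\rho_h:=\mathrm{Corr}\{h(U_1),h(U_2)\}<\rho$, and the threshold becomes $\{2(1-\rho_h)\log p\}^{1/2}+O(1)$. For Spearman's and Kendall's statistics, $\rho_h=(6/\pi)\arcsin(\rho/2)$. For the quadrant statistic, $\rho_h=(2/\pi)\arcsin\rho$, and the limiting ratio to $\mathrm{cv}_\alpha$ is unbounded as $\rho\to1$.

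**Example 3 (Condition 1 cannot be dropped).** Let $U_j=\sigma_j|g_0|$ with independent random signs $\sigma_j$. The normal scores are uncorrelated, so $\mathrm{cv}_\alpha\sim(2\log p)^{1/2}$. The tests with influence functions $(U_j^2-1)V_1$ coincide asymptotically and need no correction.

**Example 4 (negative correlations cannot be discarded).** Let $R_\varepsilon$ be the Gram matrix of a sufficiently fine net of the unit sphere in $\mathbb R^r$, and fix $\alpha$. Theorem 2 gives $\max_as_a\ge\sqrt r-O(1)$, which matches $\mathrm{cv}_\alpha$.

A subfamily whose correlations are nonnegative, even after sign changes, has diameter at most $\sqrt2$. Its expected Gaussian maximum is then at most $\sqrt{r/2}$. So applying Neeman's theorem to a subfamily loses a factor of at least $\sqrt2$. The Hölder-type bound $\Phi(s)^{d/\lambda_{\max}(\Sigma)}$ gives only order $(\log r)^{1/2}$, because $\lambda_{\max}(\Sigma)\ge d/r$.

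## Appendix A. Proof of Theorem 1

Until the last step of the proof, $\Sigma$ is positive definite. Write $\Sigma=LL^\top$, where the square matrix $L$ has unit rows $l_a^\top$, and $\xi=Lg$ with $g\sim\mathcal N(0,I_d)$. For $x\in\mathbb R^d$, define
$$F(x)=\mathbb P(\xi\le x),\quad H=\log F,\quad H_a=\partial_aH>0,\quad S=\sum_aH_a,\quad N=-\nabla^2H,$$
$$\bar g(x)=\mathbb E(g\mid\xi\le x),\qquad \bar g_a(x)=\mathbb E(g\mid \xi\le x,\ \xi_a=x_a).$$

The set $\{Lg\le x+t\mathbf 1\}$ contains the $t$-neighbourhood of $\{Lg\le x\}$. The Gaussian isoperimetric inequality (Borell, 1975) therefore gives
$$F(x+t\mathbf 1)\ge\Phi[\Phi^{-1}\{F(x)\}+t],\qquad t\ge0 .\tag{A.1}$$
Hence $S\ge\phi\{\Phi^{-1}(F)\}/F$. Also $|\bar g|\le\mathbb E(g_1)_+/F=\phi(0)/F$. It follows that
$$S\ge0.423\ \text{ if }F\le3/4,\qquad |\bar g|\le0.8\ \text{ if }F\ge1/2 .\tag{A.2}$$

Let $c_0=c_0(y)$ solve $F(y+c_0\mathbf 1)=1/2$, so that $c_0$ is the median of $\max_a(\xi_a-y_a)$. The potential is
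$$Q(y)=c_0-\frac1{\log2}\int_{c_0}^\infty H(y+c\mathbf 1)\,dc .$$
By (A.1) and the bound $-\log(1-v)\le2v\log2$ for $0\le v\le1/2$,
$$c_0\le Q\le c_0+2\phi(0)\le c_0+0.8 .\tag{A.3}$$

The function $c_0$ is smooth, with $\nabla c_0=-\nabla H/S$ evaluated at $y+c_0\mathbf 1$. The function $H$ and its first two derivatives at $y+c\mathbf 1$ are $O(e^{-c^2/4})$ as $c\to\infty$, locally uniformly in $y$. We may thus differentiate under the integral. With all integrands evaluated at $y+c\mathbf 1$,
$$-\partial_aQ=\pi_a:=\frac1{\log 2}\int_{c_0}^\infty H_a\,dc,\qquad\sum_a\pi_a=1,$$
$$(\log2)\,\nabla^2Q=\int_{c_0}^\infty N\,dc-\frac{\nabla H\,\nabla H^\top}{S}\bigg|_{c=c_0}.\tag{A.4}$$

For $\theta\in\mathbb R^d$, define the operator
$$\mathcal L_\theta=\sum_{a,a'}\Sigma_{aa'}\theta_a\theta_{a'}\partial_a\partial_{a'}+\sum_ay_a\theta_a^2\partial_a .$$
Theorem 1 will follow from the next proposition.

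**Proposition 1.** *For all $y,\theta\in\mathbb R^d$:*

(i) $\mathcal L_\theta Q\ge(Q-10.8)\sum_a\pi_a\theta_a^2$.

(ii) *The function $\Upsilon(y)=-H(y+12\cdot\mathbf 1)$ satisfies $\mathcal L_\theta\Upsilon\ge0$ whenever $c_0(y)\le12$.*

### A.1 Proof of Proposition 1

We use two lemmas, proved in Appendices C and D. Put $\Theta=\mathrm{diag}(\theta)$.

**Lemma 1.** *For all $x,\theta,z\in\mathbb R^d$, the matrix $N=N(x)$ satisfies*
$$\mathrm{tr}(\Theta N\Theta\Sigma)\ \ge\ \mathrm{tr}(\Theta^2N\Sigma)+2\cdot\mathbf 1^\top(N\Theta-\Theta N)Lz-|z|^2\,\mathbf 1^\top N\mathbf 1 .$$

**Lemma 2.** *The $a$-th row of $NL$ is $H_a(\bar g_a-\bar g)^\top$. For every $y$ and every unit vector $e$,*
$$\int_{c_0}^\infty\sum_aH_a\langle e,\bar g_a-\bar g\rangle^2\,dc\le2 .$$

Fix $y$ and $\theta$. Along the line $x=y+c\mathbf 1$, define
$$u(c)=\sum_aH_a\theta_al_a,\qquad\tau(c)=\sum_aH_a\theta_a(\bar g_a-\bar g),$$
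$$\mathcal A=\int_{c_0}^\infty\sum_aH_a\theta_a^2\,dc=(\log2)\sum_a\pi_a\theta_a^2 .$$
With primes denoting derivatives in $c$, we have $u'=-L^\top\Theta N\mathbf 1$ and $S'=-\mathbf 1^\top N\mathbf 1$. Lemma 2 gives $\tau=L^\top N\Theta\mathbf 1$. Since $\langle l_a,\bar g_a\rangle=x_a$, it also gives
$$\mathrm{tr}(\Theta^2N\Sigma)=\sum_aH_a\theta_a^2\big(x_a-\langle l_a,\bar g\rangle\big).$$
For $c\ge c_0$ and any $z$, Lemma 1 and (A.2) now yield
$$\mathrm{tr}(\Theta N\Theta\Sigma)\ge\sum_aH_a\theta_a^2(y_a+c-0.8)-2\langle z,u'+\tau\rangle+|z|^2S' .\tag{A.5}$$
Taking $z=0$ and $c=12$ gives $\mathcal L_\theta\Upsilon\ge11.2\sum_aH_a\theta_a^2$. This proves (ii).

For (i), we choose $z$ so as to cancel the boundary term in (A.4). Let $c_2$ satisfy $F(y+c_2\mathbf 1)=3/4$. Since $\int_{c_0}^{c_2}S\,dc=\log(3/2)$, there is $c_1\in[c_0,c_2]$ at which
$$\frac{\sum_aH_a\theta_a^2}{S}\le\frac{\mathcal A}{\log(3/2)} .$$
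For $i=0,1$, put $S_i=S(y+c_i\mathbf 1)$ and $\mathbf z_i=u(c_i)/S_i$. Put also $I_0=\int_{c_0}^{c_1}\tau\,dc$ and $I_1=\int_{c_1}^\infty\tau\,dc$. The Cauchy–Schwarz inequality, Lemma 2 and (A.2) give
$$|\mathbf z_1|^2\le\frac{\mathcal A}{\log(3/2)},\qquad|I_0|^2\vee|I_0+I_1|^2\le2\mathcal A,\qquad S_1\ge0.423 .\tag{A.6}$$

By (A.4),
$$(\log2)\sum_{a,a'}\Sigma_{aa'}\theta_a\theta_{a'}\partial_a\partial_{a'}Q=\int_{c_0}^\infty\mathrm{tr}(\Theta N\Theta\Sigma)\,dc-S_0|\mathbf z_0|^2 .$$
Apply (A.5) with $z=\mathbf z_0$ on $[c_0,c_1]$ and with $z=\mathbf z_1$ on $[c_1,\infty)$. Both $u$ and $S$ vanish at infinity. The last display is therefore at least
$$(\log2)\sum_a\pi_a\theta_a^2(y_a+c_0-0.8)+\mathrm{Rem},$$
where
$$\begin{aligned}
\mathrm{Rem}&=2\langle\mathbf z_0,S_0\mathbf z_0-S_1\mathbf z_1-I_0\rangle-|\mathbf z_0|^2(S_0-S_1)\\
&\qquad+2\langle\mathbf z_1,S_1\mathbf z_1-I_1\rangle-S_1|\mathbf z_1|^2-S_0|\mathbf z_0|^2\\
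&=S_1|\mathbf z_0-\mathbf z_1|^2-2\langle\mathbf z_0-\mathbf z_1,I_0\rangle-2\langle\mathbf z_1,I_0+I_1\rangle .
\end{aligned}$$
Completing the square and using (A.6),
$$\mathrm{Rem}\ge-\frac{|I_0|^2}{S_1}-2|\mathbf z_1|\,|I_0+I_1|\ge-\bigg\{\frac2{0.423}+2\sqrt{\frac2{\log(3/2)}}\bigg\}\mathcal A\ge-9.2\,\mathcal A .$$
The first-order part of $\mathcal L_\theta Q$ is $-\sum_a\pi_a\theta_a^2y_a$. Hence $\mathcal L_\theta Q\ge(c_0-10)\sum_a\pi_a\theta_a^2$, and (i) follows from (A.3). $\square$

### A.2 Proof of Theorem 1

*Step 1: reduction to sets.* Add $d$ further independent copies of $\xi$, and replace $f_a$ by the indicator of $\{\Phi(\xi_a^{(n+a)})\le f_a(\Xi_a)\}$. The variables $\xi_a^{(n+a)}$ are independent, so neither the means nor the expected product change. Enlarging the sets if necessary, we may assume that $f_a$ is the indicator of a set $A_a\subset\mathbb R^n$ of Gaussian measure exactly $\Phi(y_a)$.

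Realize $\xi^{(1)},\dots,\xi^{(n)}$ as the values at time $1$ of independent Brownian motions with covariance $\Sigma$. Let $(\mathcal F_t)$ be their filtration, and let $B_a(t)\in\mathbb R^n$ collect their $a$-th coordinates. Put $\mathcal E=\bigcap_a\{B_a(1)\in A_a\}$. For $t<1$, define
$$y_a(t)=\Phi^{-1}\big[\mathbb P\{B_a(1)\in A_a\mid\mathcal F_t\}\big].$$
This is a smooth function of $(t,B_a(t))$, and $y(0)=y$. By martingale convergence, as $t\to1$, $y_a(t)$ tends almost surely to $+\infty$ if $B_a(1)\in A_a$ and to $-\infty$ otherwise.

Since $\Phi\{y_a(t)\}$ is a martingale, Itô's formula gives
$$dy_a=\langle\theta_a,dB_a\rangle+\tfrac12\,y_a|\theta_a|^2\,dt$$
for continuous adapted processes $\theta_a(t)\in\mathbb R^n$. Thus, for a $C^2$ function $\Psi$, the drift of $\Psi\{y(t)\}$ is $\frac12\sum_{i=1}^n\mathcal L_{\theta^{(i)}}\Psi$, where $\theta^{(i)}=(\theta_{1,i},\dots,\theta_{d,i})^\top$.

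*Step 2: a supermartingale.* Let $r=Q-10.8$ and $\Psi=2\Phi(-r)$. Where $r\ge0$, Proposition 1(i) and Jensen's inequality give
$$\mathcal L_\theta\Psi=2\phi(r)\Big\{r\Big|\sum_a\pi_a\theta_al_a\Big|^2-\mathcal L_\theta Q\Big\}\le0 .$$
Let $\sigma$ be a stopping time. On $\{\sigma<1,\ r(y(\sigma))>0\}$, run $\Psi\{y(t)\}$ from time $\sigma$ until $r$ first hits $0$. This process is a supermartingale with values in $[0,1]$, and it equals $1$ at the hitting time. On $\mathcal E$, the hitting time is less than $1$, because
$$Q\{y(t)\}\le Q(0)-\min_ay_a(t)\to-\infty .$$
Hence, on $\{\sigma<1\}$,
$$\mathbb P(\mathcal E\mid\mathcal F_\sigma)\le\Psi\{y(\sigma)\}\le2\Phi\big[10.8-c_0\{y(\sigma)\}\big].\tag{A.7}$$
The first inequality is trivial when $r\le0$, and the second uses (A.3). Taking $\sigma=0$ gives
$$\mathbb P(\mathcal E)\le2\Phi\{10.8-c_0(y)\}.\tag{A.8}$$

*Step 3: a submartingale.* We claim that
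$$\mathbb P(\mathcal E)\le\max\{F(y+12\cdot\mathbf 1),\,1/4\}.\tag{A.9}$$
If $c_0(y)\ge12$, this follows from (A.8), since $2\Phi(-1.2)<1/4$.

Otherwise, let $\sigma$ be the first time at which $c_0\{y(t)\}=12$, with $\sigma=1$ if there is none. By Proposition 1(ii), $\Upsilon\{y(t\wedge\sigma)\}$ is a submartingale with values in $[0,\log2]$. On $\{\sigma<1\}$ its limit is $\log2$. On $\{\sigma=1\}$ no coordinate tends to $-\infty$, because $c_0(y)\ge-y_a$ for every $a$. All coordinates then tend to $+\infty$, and the limit is $0$. Therefore
$$(\log2)\,\mathbb P(\sigma<1)\ge\Upsilon(y)\ge1-F(y+12\cdot\mathbf 1).$$
By (A.7), $\mathbb P(\mathcal E^{\rm c})\ge\frac34\mathbb P(\sigma<1)$. Since $3/4>\log2$, (A.9) follows.

*Step 4: singular matrices and absolute values.* For singular $\Sigma$, apply (A.8) and (A.9) to $(1-\eta)\Sigma+\eta I_d$. This replaces $\Xi_a$ by $\sqrt{1-\eta}\,\Xi_a+\sqrt\eta\,\Xi'_a$, with independent standard normal $\Xi_a'$. As $\eta\to0$, each indicator converges in $L^2$, by strong continuity of the Ornstein–Uhlenbeck semigroup. The right-hand sides also converge, since $\max_a(\xi_a-y_a)$ has no atoms and, by isoperimetry, a unique median. Thus (A.8) and (A.9) hold for every correlation matrix.

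Finally, apply them to the $2d$-dimensional vector $(\xi,-\xi)$ with the sets $A_a$ and $-A_a$. The event $\mathcal E$ is unchanged, and the two bounds become (2) and (1). $\square$

## Appendix B. Proofs of Theorems 2–4

The following lemma, proved in Appendix E, places the Gaussian limits of pairwise statistics in the setting of Theorem 1.

**Lemma 3.** *Assume Condition 1 and $\mathbb H_0$, and let $\psi_a\in\mathcal H_a^K$ for $a\in[d]$. Let $(G_a)_{a\in[d]}$ be centered Gaussian with the same joint covariance as $(\psi_a)_{a\in[d]}$. There are deterministic matrices $\Omega_a$ such that $(G_a)_a$ has the law of $(\Omega_a\Xi_a)_a$, where the $\Xi_a$ are formed from $Kd$ independent copies of $\mathcal N(0,R_\varepsilon\otimes R_\delta)$.*

### B.1 Proof of Theorem 2

Let $s=\max_as_a$, which we may assume is finite. Condition on the sample of $Y_1$. The permutation matching the ranks of $X_j$ to those of $Y_1$ is still uniform. So $1-\Delta_{(j,1)}$ is a function of $(U_{i,j})_{i\le n}$ with mean at most $\Phi(s)$. By (1), with $\xi'\sim\mathcal N(0,R_\varepsilon)$,
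$$1-\alpha\le\max\{\mathbb P(|\xi'|_\infty\le s+12),\,1/4\}.$$
Hence $s+12\ge\mathrm{cv}_\alpha(R_\varepsilon)$. By symmetry, $s+12\ge\mathrm{cv}_\alpha(R_\delta)$.

For the second inequality, suppose $q\le p$. Isoperimetry and $z_\alpha\ge0$ give, for $t\ge0$,
$$\mathbb P\{|\xi'|_\infty>\mathrm{cv}_\alpha(R_\varepsilon)+t\}\le1-\Phi(z_\alpha+t)\le\alpha e^{-t^2/2}.$$
For each $k$, the vector $(\xi_{(j,k)})_{j\le p}$ has the law of $\xi'$. A union bound over $k$ with $t=(2\log q)^{1/2}$ shows that $\mathrm{cv}_\alpha(\Sigma)\le\mathrm{cv}_\alpha(R_\varepsilon)+(2\log q)^{1/2}$. $\square$

### B.2 Proof of Theorem 3

Fix a small $\eta>0$, and take $\psi_a$ and $\chi_a$ from Condition 2, with a common $K$. The central limit theorem gives
$$1-\alpha-d\eta\le\mathbb E\prod_a\{1-\chi_a(G_a)\},\qquad\mathbb E\{1-\chi_a(G_a)\}\le\Phi(s_a)+\eta .$$
By Lemma 3, we may apply (1) with $f_a(v)=1-\chi_a(\Omega_av)$ and $y_a=\Phi^{-1}\{\Phi(s_a)+\eta\}$. Let $\eta\to0$ and use $1-\alpha>1/4$. $\square$

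### B.3 Proof of Theorem 4

We use Lindeberg's method with a smoothed maximum, as in Chatterjee (2005). The constants $C$ below depend only on $K$ and $B$.

By convolution, choose $\tilde\chi_a$ with $|\tilde\chi_a-\chi_a|\le1/8$ and with derivatives of orders one to three bounded by $C$. Let $\beta=8\log(ed)$. Fix a smooth $\omega:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[3/4,\infty)$. For $v=(v_a)\in(\mathbb R^K)^d$, put
$$h(v)=\omega\Big(\beta^{-1}\log\sum_ae^{\beta\tilde\chi_a(v_a)}-t\Big).$$
Then $h(v)=1$ if $\max_a\chi_a(v_a)\le t+1/8$, and $h(v)=0$ if $\max_a\chi_a(v_a)>t+1$.

The third derivative of $h$ in a direction $w$ is at most $C\beta^2\max_a|w_a|^3$ in absolute value. Replacing the $n$ summands one at a time by Gaussian vectors with the same covariance therefore gives
$$\big|\mathbb Eh\{(\mathbb G_n\psi_a)_a\}-\mathbb Eh\{(G_a)_a\}\big|\le\frac{C\beta^2}{\sqrt n}\Big(B^3+\mathbb E\max_a|G_a|^3\Big)\le\frac{C\log^{7/2}(ed)}{\sqrt n}.$$
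With Condition 3(i), this shows that, uniformly in $t$,
$$\mathbb P\Big(\max_aT_a\le t\Big)\le\mathbb P\Big\{\max_a\chi_a(G_a)\le t+1\Big\}+o(1).$$
By Lemma 3 and Condition 3(ii), inequality (1) applies to the right-hand side with $y_a=t+1$. $\square$

## Appendix C. Proof of Lemma 1

We first show that the covariance of a truncated Gaussian vector is a mixture of Gaussian covariances. Let $\mathcal C$ be the closed convex hull of the matrices $(\Sigma^{-1}+\Lambda)^{-1}$, where $\Lambda$ ranges over diagonal matrices with positive diagonal entries.

**Lemma C1.** *For every $x\in\mathbb R^d$, $\mathrm{Cov}(\xi\mid\xi\le x)\in\mathcal C$.*

*Proof.* Fix $\lambda>0$. Call $v=(v_1,\dots,v_d)$ *admissible* if each $v_a:\mathbb R\to[0,\infty)$ is convex and $\lambda t^2/2-v_a(t)$ is convex. Let $\mathcal V$ be the set of admissible $v$ whose components are even and vanish at $0$. Let $P_v$ have density proportional to $\exp\{-\sum_av_a(t_a)\}$ with respect to $\mathcal N(0,\Sigma)$, and let $C(v)$ be its covariance.

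For admissible $v$ and $w\in\mathbb R^d$, define $v^w\in\mathcal V$ by
$$v_a^w(t)=v_a\Big(\frac{w_a+t}{\sqrt2}\Big)+v_a\Big(\frac{w_a-t}{\sqrt2}\Big)-2v_a\Big(\frac{w_a}{\sqrt2}\Big).$$
Let $\zeta,\zeta'$ be independent with law $P_v$, and put $\zeta_\pm=(\zeta\pm\zeta')/\sqrt2$. This rotation preserves the product of two copies of $\mathcal N(0,\Sigma)$. So, given $\zeta_+=w$, the vector $\zeta_-$ has the symmetric law $P_{v^w}$. Hence
$$C(v)=\mathrm{Cov}(\zeta_-)=\mathbb E\,C(v^{\zeta_+}).\tag{C.1}$$

Fix a symmetric matrix $M$. By the Arzelà–Ascoli theorem, $\mathcal V$ is compact under locally uniform convergence. The map $v\mapsto\mathrm{tr}\{MC(v)\}$ is continuous on $\mathcal V$ by dominated convergence, so it has a minimizer $v$.

The density of $\zeta_+$ is positive everywhere. By (C.1), $v^w$ is a minimizer for almost every $w$, and by continuity for every $w$. Each $v_a'$ is Lipschitz, so we can choose $w$ such that each $v_a'$ is differentiable at $w_a/\sqrt2$. Then $v_a^w(t)=\lambda_at^2/2+o(t^2)$ as $t\to0$, for some $\lambda_a\ge0$.

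Now apply the operation with $w=0$ repeatedly to this minimizer. After $k$ steps we obtain the minimizer with components $2^kv_a^w(2^{-k/2}t)$. These converge locally uniformly to $\lambda_at^2/2$. The minimum is therefore attained at the covariance $\{\Sigma^{-1}+\mathrm{diag}(\lambda_a)\}^{-1}\in\mathcal C$.

As $M$ was arbitrary, the separating hyperplane theorem gives $C(v)\in\mathcal C$ for all $v\in\mathcal V$. By (C.1), the same holds for all admissible $v$. Take $v_a(t)=\lambda(t-x_a)_+^2/2$ and let $\lambda\to\infty$. $\square$

We now prove Lemma 1. Write $F(x)$ as the integral over $\{t\le0\}$ of the $\mathcal N(0,\Sigma)$ density at $t+x$. Differentiating twice gives
$$N=\Sigma^{-1}-\Sigma^{-1}\mathrm{Cov}(\xi\mid\xi\le x)\Sigma^{-1}.$$
By Lemma C1 and the Woodbury identity, $N$ lies in the closed convex hull of the matrices $(\Sigma+D)^{-1}$, with $D$ positive diagonal. The asserted inequality is linear in $N$. We may therefore assume $N=(\Sigma+D)^{-1}$.

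Consider the antisymmetric matrix $J=N^{1/2}(\Theta\Sigma-\Sigma\Theta)N^{1/2}$. Since $\Theta$ commutes with $D$, we have $\Theta\Sigma-\Sigma\Theta=\Theta N^{-1}-N^{-1}\Theta$. Hence
$$N^{1/2}JN^{1/2}=N\Theta-\Theta N,$$
$$\|J\|_{\rm F}^2=-\mathrm{tr}\{(N\Theta-\Theta N)(\Theta\Sigma-\Sigma\Theta)\}=2\,\mathrm{tr}(\Theta N\Theta\Sigma)-2\,\mathrm{tr}(\Theta^2N\Sigma).$$
The nonzero singular values of a real antisymmetric matrix come in pairs, so $\|J\|_{\rm F}^2\ge2\|J\|_{\rm op}^2$. Also $|N^{1/2}Lz|\le|z|$, since $N\preceq\Sigma^{-1}$. The left-hand side in Lemma 1 minus the right-hand side is thus
$$\tfrac12\|J\|_{\rm F}^2-2\,(N^{1/2}\mathbf 1)^\top JN^{1/2}Lz+|z|^2|N^{1/2}\mathbf 1|^2\ \ge\ \big(\|J\|_{\rm op}-|z|\,|N^{1/2}\mathbf 1|\big)^2\ \ge\ 0 .\qquad\square$$

## Appendix D. Proof of Lemma 2

Translating $g$ gives
$$F(x+Lz)=\mathbb E\big(e^{-\langle z,g\rangle-|z|^2/2};\ \xi\le x\big).$$
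Differentiating in $x_a$ gives
$$\partial_aF(x+Lz)=\partial_aF(x)\,\mathbb E\big(e^{-\langle z,g\rangle-|z|^2/2}\mid\xi\le x,\ \xi_a=x_a\big).$$
So the gradient of $\log H_a(x+Lz)$ at $z=0$ is $\bar g-\bar g_a$. This is the first assertion.

The second rests on a variance identity of the kind used for hazard rates by Efron and Johnstone (1990). For $k=0,1,2$, let $m_k(c)=\mathbb E(\langle e,g\rangle^k;\ \xi\le y+c\mathbf 1)$. With $x=y+c\mathbf 1$,
$$m_k'=\sum_a\partial_aF(x)\,\mathbb E\big(\langle e,g\rangle^k\mid\xi\le x,\ \xi_a=x_a\big).$$
Since $m_1/m_0=\langle e,\bar g\rangle$, Jensen's inequality gives
$$\Big(m_2-\frac{m_1^2}{m_0}\Big)'=\sum_a\partial_aF\;\mathbb E\big(\langle e,g-\bar g\rangle^2\mid\xi\le x,\ \xi_a=x_a\big)\ge\sum_a\partial_aF\,\langle e,\bar g_a-\bar g\rangle^2 .$$
Now $0\le m_2-m_1^2/m_0\le1$, and $H_a\le2\,\partial_aF$ for $c\ge c_0$. Integrating over $[c_0,\infty)$ completes the proof. $\square$

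## Appendix E. Proof of Lemma 3

Let $h_r$ be the normalized Hermite polynomials. For $a=(j,k)$, the two centering conditions imply that the $\iota$-th component of $\psi_a$ has an expansion
$$\psi_{a,\iota}=\sum_{r,s\ge1}c^{a,\iota}_{rs}(W)\,h_r(\varepsilon_j)\,h_s(\delta_k).$$
For $a'=(j',k')$, Mehler's formula gives $\mathbb E(\psi_{a,\iota}\psi_{a',\iota'})=\Sigma_{aa'}\Gamma_{(a,\iota),(a',\iota')}$, where
$$\Gamma_{(a,\iota),(a',\iota')}=\sum_{r,s\ge1}\mathbb E\big\{c^{a,\iota}_{rs}(W)\,c^{a',\iota'}_{rs}(W)\big\}\,(R_\varepsilon)_{jj'}^{\,r-1}(R_\delta)_{kk'}^{\,s-1}$$
and $0^0=1$. The series converges absolutely, and each term is positive semidefinite by the Schur product theorem. So $\Gamma$ is the Gram matrix of some vectors $\omega_{a,\iota}\in\mathbb R^{Kd}$. Let $\Omega_a$ have rows $\omega_{a,\iota}^\top$. Then $(\Omega_a\Xi_a)_a$ is centered Gaussian with the required covariance. $\square$
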